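# The cost of the mean: how many boundary values must a Gaussian process read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary-constrained Gaussian process on $[0,1]^d$ combines a covariance that vanishes on the known faces with a mean that reproduces the known values. The exact conditional mean reads at least $2^d-1$ boundary values per input, whereas the mean of the BdryGP model reads at most $2d$. We determine the price of such savings for the product Matérn-1/2 kernel. A mean leaves all residuals in the native space only if it reads $2^d-1$ values, and this number suffices. With $m$ values, the uniform convergence exponent on sparse grids or random designs is at most $\log_2(m+1)/(2d)$. On sparse grids this is sharp up to a factor $d+1$ in $m$. In particular, the BdryGP mean suffers the curse of dimensionality even on quadratic functions. Grading the design toward the boundary compensates for a cheap mean, and we find the exchange rate.

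**Keywords:** Gaussian process, computer experiment, boundary information, sparse grid, lower bound.

## 1. Introduction

A simulator $f$ on $\mathcal X=[0,1]^d$ often becomes easy to evaluate when an input takes an extreme value. Its output is then available on a union $\Gamma$ of faces of the cube. A Gaussian process (GP) emulator can use this knowledge through a covariance that vanishes on $\Gamma$ and a mean that equals $f$ there.

Two kinds of mean are in use. Vernon, Jackson and Cumming (2019) and Jackson and Vernon (2023) condition a product GP on the faces. This gives an inclusion–exclusion formula, like the blending formula of Gordon (1971), with between $2^d-1$ and $3^d-1$ boundary values per input. Other authors use much cheaper interpolants. Tan (2018) weights boundary values by distance functions. The BdryGP model of Ding, Mak and Wu (2019) interpolates the values at the projections of the input onto the known faces, of which there are at most $2d$.

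The effect of this choice on convergence appears not to have been studied. The rates of Ding, Mak and Wu (2019) concern functions that vanish on $\Gamma$, for which the mean is zero. Their later work (2025) treats nonzero data by assuming that the mean is smooth enough. So we ask: *how many boundary values does a mean have to read?*

We allow any linear mean that reads $m$ boundary values per input, at any locations and with any weights. Put
$$r(m)=\min\{d,\lfloor\log_2(m+1)\rfloor\}.$$
Our first result is that the best such mean has squared error
$$V_m(x)\asymp\delta_{(1)}\delta_{(2)}\cdots\delta_{(r(m))},\tag{1}$$
where $\delta_{(1)}\le\dots\le\delta_{(d)}$ are the distances from the coordinates of $x$ to their known endpoints. Each doubling of the budget buys one more face.

Our main result concerns the emulator after $n$ runs. Suppose its worst-case $L^p$ error over the mixed Sobolev space is $O(n^{-s})$, where $2\le p\le\infty$. Then
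$$s\le\min\Big\{\frac12+\frac1p,\ \gamma\Big(\frac{r(m)}{2d}+\frac1p\Big)\Big\}.\tag{2}$$
Here $\gamma$ measures how closely the design approaches the boundary. It equals one for sparse grids and random designs. We attain the exponent (2), for every $\gamma\ge1$, with at most $(d+1)m$ boundary values.

Section 2 sets up the model. Section 3 proves (1) by a reduction to the Boolean cube. Section 4 finds the threshold $2^d-1$ and constructs means below it. Section 5 proves the rates and compares them with earlier work, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. The model and its cost

### 2.1 Gaussian processes with known faces

Assume that every variable has a known face. After reflections, the set $E_j$ of known endpoints of $x_j$ is $\{0\}$ or $\{0,1\}$. Write
$$\Gamma=\{x:x_j\in E_j\text{ for some }j\},\qquad \delta_j=\operatorname{dist}(x_j,E_j).$$
For $T\subseteq[d]=\{1,\dots,d\}$, let $\partial_T=\prod_{j\in T}\partial/\partial x_j$.

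Let $Z$ be the centered GP with covariance $K(x,y)=\exp(-\omega\sum_j|x_j-y_j|)$, where $\omega>0$. Its native space $\mathcal H$, with norm $\|\cdot\|$, is the mixed Sobolev space $H^1[0,1]^{\otimes d}$. The subspace $\mathcal H_0$ of functions vanishing on $\Gamma$ has the BdryMatérn kernel $k^{\rm BM}=\prod_jk_j$, normalized here as
$$k_j(x,y)=2\sinh(\omega(x\wedge y))\times\begin{cases}e^{-\omega(x\vee y)},&E_j=\{0\},\\ \sinh(\omega(1-x\vee y))/\sinh\omega,&E_j=\{0,1\}.\end{cases}$$
For $x\notin\Gamma$, direct calculation gives
$$v_j:=k_j(x_j,x_j)=\frac1{1+w_j},\qquad w_j:=\sum_{\zeta\in E_j}\frac1{e^{2\omega|x_j-\zeta|}-1}.$$
In particular,
$$v_j\le1-e^{-2\omega\delta_j}\le2v_j,\tag{3}$$
so $v_j\asymp\delta_j$. Unless stated otherwise, constants $c,C$ may depend on all fixed parameters, including $d$ and $m$.

### 2.2 Mean rules

A *mean rule of cost $m$* is a formula
$$\mu_f(x)=\sum_{i=1}^ma_i(x)f(b_i(x)),\qquad b_i(x)\in\Gamma,$$
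such that $\mu_f=f$ on $\Gamma$. The weights $a_i$ and points $b_i$ are arbitrary measurable functions. We call $g_f=f-\mu_f$ the *residual*.

Given a design $X_k\subset\mathcal X\setminus\Gamma$ with $n_k$ points, let $\mathcal I_k$ denote interpolation on $X_k$ with the kernel $k^{\rm BM}$. The posterior mean $\hat f_k=\mu_f+\mathcal I_kg_f$ has error
$$f-\hat f_k=g_f-\mathcal I_kg_f.$$
The *exponent* of a sequence of errors is the supremum of those $s$ for which it is $O(n_k^{-s})$. We write $s_p$ for the exponent of
$$\mathcal E_k=\sup_{\|f\|\le1}\|f-\hat f_k\|_{L^p}.$$
The rule is part of the prior and does not change with $k$. Remark 1 relaxes this.

### 2.3 Designs

A design sequence has *grading at most $\gamma$* if
$$n_k=2^{k+o(k)},\qquad\min_{y\in X_k}y_1\cdots y_d\ge2^{-\gamma k-o(k)}.$$
Conditions of this kind are familiar in singular quadrature (Owen, 2006). By the Borel–Cantelli lemma, samples of $2^k$ independent uniform points almost surely satisfy it with $\gamma=1$.

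For $\gamma\ge1$, put $\phi_j(u)=u^\gamma$ if $E_j=\{0\}$. Otherwise put $\phi_j(u)=(2u)^\gamma/2$ for $u\le1/2$, and $\phi_j(1-u)=1-\phi_j(u)$. With $\mathbb N=\{1,2,\dots\}$, the *$\gamma$-graded sparse grid* is
$$X_k=\bigcup_{\alpha\in\mathbb N^d,\ |\alpha|\le k+d-1}\ \prod_jT_{j,\alpha_j},\qquad T_{j,\ell}=\{\phi_j(i2^{-\ell}):0\le i\le2^\ell\}\setminus E_j.$$
It has $n_k\asymp2^kk^{d-1}$ points and grading at most $\gamma$. For $\gamma=1$ it is the usual sparse grid.

## 3. Variances: mean rules and the Boolean cube

The least squared error available from $m$ boundary values is
$$V_m(x)=\inf_{a_i\in\mathbb R,\ b_i\in\Gamma}\mathbb E\Big[Z(x)-\sum_{i=1}^ma_iZ(b_i)\Big]^2=\inf_{a_i,b_i}\ \sup_{\|f\|\le1}\Big|f(x)-\sum_{i=1}^ma_if(b_i)\Big|^2.$$
Knowing the whole boundary leaves the variance $k^{\rm BM}(x,x)=\prod_jv_j$.

**Theorem 1.** *Let $m\ge1$, $r=r(m)$ and $x\notin\Gamma$. Order the $v_j$ as $v_{(1)}\le\dots\le v_{(d)}$.*

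*(a) We have*
$$2^{-d}\prod_{j\le r}v_{(j)}\le V_m(x)\le2^r\prod_{j\le r}v_{(j)}.$$

*(b) If $m=2^r-1$, then, with $c_\omega>0$ depending only on $\omega$,*
$$V_m(x)\ge2^{-r}\prod_{j\le r}\min\{v_{(j)},\tfrac12\},\qquad\Big(\frac{c_\omega r}d\Big)^r\le\int_{\mathcal X}V_m\le\Big(\frac{2\omega r}d\Big)^r.$$

Part (b) describes the loss at typical inputs in high dimension. The full boundary reduces the average variance to at most $(1-e^{-2\omega})^d$. Any reduction that is exponential in $d$ requires exponentially many boundary values.

The proof uses three lemmas. Say that a multilinear polynomial $q(z)=\sum_Sc_S\prod_{j\in S}z_j$ *isolates the origin on* $A\subseteq\{0,1\}^d$ if $q(z)=\mathbf 1\{z=0\}$ for all $z\in A$. Let $P(A)$ be the least value of
$$\|q\|_w^2=\sum_Sc_S^2\prod_{j\in S}w_j$$
among such polynomials. The first lemma replaces arbitrary boundary points by vertices of the Boolean cube.

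**Lemma 1.** $1/V_m(x)\le\max_{|A|\le m+1}P(A)$.

The second is a standard degree bound; compare Frankl and Pach (1983) and Lovett and Zhang (2015).

**Lemma 2.** *For nonempty $A$, some polynomial of degree at most $\log_2|A|$, with coefficients in $\{0,\pm1\}$, isolates the origin on $A$.*

The third is needed only for part (b). It is a Hilbert space relative of the inequalities for sparse functions of Lovett and Zhang (2015) and De, Saks and Tang (2016).

**Lemma 3.** *For every $\kappa\ge2$, $\ P(A)\le|A|^\kappa\prod_j\max\{1,2^{1-\kappa}(1+w_j)\}$.*

*Proof of Theorem 1.* Choose $S\subseteq[d]$ with $|S|=r$, and let $\zeta_j\in E_j$ be nearest to $x_j$. Take the tensor product of the functionals $u\mapsto u(x_j)-e^{-\omega\delta_j}u(\zeta_j)$ for $j\in S$ and $u\mapsto u(x_j)$ for $j\notin S$. It is evaluation at $x$ minus a combination of $2^r-1$ boundary values. Computing its norm gives
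$$V_m(x)\le\prod_{j\in S}(1-e^{-2\omega\delta_j}).\tag{4}$$
With (3), this proves the upper bound in (a). For the lower bound, Lemmas 1 and 2 give
$$1/V_m(x)\le\sum_{|S|\le r}\prod_{j\in S}w_j\le2^d\prod_{j\le r}v_{(j)}^{-1}.$$

For (b), apply Lemmas 1 and 3 with $\tau=2^{1-\kappa}\in(0,1/2]$:
$$V_m(x)\ge(\tau/2)^r\prod_{j=1}^d\min\{1,v_j/\tau\}.\tag{5}$$
The choice $\tau=\min\{v_{(r)},1/2\}$ gives the pointwise bound.

Next, $v_j\ge c\delta_j$ with $c$ depending only on $\omega$. Hence $\int_0^1\log\min\{1,v_j/\tau\}\,dx_j\ge-2\tau/c$. Jensen's inequality and (5), with $\tau=r/(2d)$, give $\int V_m\ge(r/4d)^re^{-r/c}$.

Finally, form $r$ disjoint groups of $\lfloor d/r\rfloor$ variables, and let $S$ contain the variable with the smallest $\delta_j$ in each group. For uniform $x$ these minima are independent, with means at most $1/(\lfloor d/r\rfloor+1)\le r/d$. Integrating (4) proves the last bound. ∎

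## 4. Function spaces: mean rules and the native space

### 4.1 The threshold

Native space error bounds for $\hat f_k$ require $g_f\in\mathcal H_0$. This requirement has an exact cost.

**Theorem 2.** *A mean rule of cost $m$ with $g_f\in\mathcal H_0$ for all $f\in\mathcal H$ exists if and only if $m\ge2^d-1$.*

We first define some operators. Put $c_j=1/2$ if $E_j=\{0,1\}$, and $c_j=1$ otherwise. For a nonempty block $B\subseteq[d]$, let $\rho_B(x)=\max_{j\in B}|x_j-c_j|/c_j$ and
$$R_Bf(x)=(2\rho_B(x)-1)_+\ f\Big(c_B+\frac{x_B-c_B}{\rho_B(x)},\ x_{B^c}\Big),$$
understood as zero when $\rho_B\le1/2$. This operator reads one boundary value, and $R_Bf=f$ on the known faces of the variables in $B$. For disjoint blocks $B_1,\dots,B_r$, the formula
$$g_f=(I-R_{B_1})\cdots(I-R_{B_r})f\tag{6}$$
therefore defines a mean rule of cost $2^r-1$. The operator $R_j=R_{\{j\}}$ multiplies endpoint values by fixed piecewise linear functions of $x_j$, so it is bounded on $\mathcal H$.

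*Proof of Theorem 2.* For sufficiency, use (6) with $d$ singleton blocks.

Conversely, $g_f\in\mathcal H_0$ implies $|g_f(x)|\le\|g_f\|\,k^{\rm BM}(x,x)^{1/2}$. Apply the uniform boundedness principle to the continuous functionals $f\mapsto g_f(x)/k^{\rm BM}(x,x)^{1/2}$, $x\notin\Gamma$. This gives $V_m(x)\le C\prod_{j=1}^dv_j$. Letting $x\to0$ in Theorem 1(a) forces $r(m)=d$. ∎

### 4.2 Rules below the threshold

For $0<\beta\le1/2$, let $\mathcal W_\beta$ consist of the continuous functions $g$ that vanish on $\Gamma$ and have a weak derivative $\partial_{[d]}g$ with
$$N_\beta(g)^2=\int_{\mathcal X}|\partial_{[d]}g|^2\prod_j\delta_j^{1-2\beta}\,dx<\infty.$$
Then $\mathcal W_{1/2}=\mathcal H_0$, and smaller $\beta$ permits stronger singularities at the boundary.

**Proposition 1.** *For $1\le r\le d$ there is a mean rule $\mu^{(r)}$ of cost $\min\{d+1,\binom dr\}(2^r-1)$ such that, for every $0<\beta<r/(2d)$ and $f\in\mathcal H$,*
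$$g_f\in\mathcal W_\beta,\qquad N_\beta(g_f)\le C\|f\|.$$

The rule corrects for roughly the $r$ nearest faces. To pass between sets of faces with little overlap, it uses the classical covering by $d+1$ shifted grids, in logarithmic coordinates.

*Proof.* For $x\notin\Gamma$, put $\xi_j=\log\delta_j$. For $i=0,\dots,d$, let
$$\chi_i=\prod_j\sin^2\Big(\pi\Big(\xi_j-\frac i{d+1}\Big)\Big).$$
Let $S_i$ consist of the $r$ indices with the smallest values of $\lfloor\xi_j-i/(d+1)\rfloor$, with ties broken by index. Each coordinate makes at most one $\chi_i$ vanish. So the smooth periodic function $\sum_i\chi_i$ is bounded away from zero. Define
$$\eta_S=\frac{\sum_i\chi_i\mathbf 1\{S_i=S\}}{\sum_i\chi_i},\qquad F_S=\prod_{j\in S}(I-R_j)f,\qquad g_f=\sum_{|S|=r}\eta_SF_S,$$
and set $g_f=0$ on $\Gamma$. The $\eta_S$ sum to one, and at most $d+1$ are nonzero at any point. This gives the stated cost.

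The set $S_i$ is constant on each cell of the $i$th grid. Thus $\chi_i\mathbf 1\{S_i=S\}$ is a sum of tensor products of $C^1$ bumps on distinct cells, and
$$|\partial_T\eta_S|\le C\prod_{j\in T}\delta_j^{-1}.$$
On the support of $\eta_S$ we have $\xi_j\le\xi_{j'}+1$ whenever $j\in S$ and $j'\notin S$. Consequently, on that support,
$$\prod_{j\in S}\delta_j\le C\prod_{j=1}^d\delta_j^{r/d}.\tag{7}$$

Fix $T\subseteq[d]$. For almost every $x_{T^c}$, the function $x_T\mapsto\partial_{T^c}F_S(x)$ lies in the mixed Sobolev space of the variables in $T$. Call its norm $\Phi(x_{T^c})$, so that $\|\Phi\|_{L^2}\le C\|f\|$. This function vanishes on the known faces of the variables in $T\cap S$, which gives
$$|\partial_{T^c}F_S(x)|^2\le C\,\Phi(x_{T^c})^2\prod_{j\in T\cap S}\delta_j.$$
Taking $T=[d]$ and using (7) shows that $g_f$ is continuous up to $\Gamma$.

For general $T$, use $S\subseteq T^c\cup(T\cap S)$, $\delta_j\le1$ and (7) to obtain
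$$|\partial_T\eta_S\ \partial_{T^c}F_S|^2\prod_j\delta_j^{1-2\beta}\le C\,\Phi(x_{T^c})^2\prod_j\delta_j^{r/d-2\beta}\prod_{j\in T}\delta_j^{-1}.$$
Since $r/d>2\beta$, the right side has integral at most $C\|f\|^2$. The Leibniz rule completes the proof. ∎

## 5. Convergence rates for means of limited cost

### 5.1 Worst-case rates

**Theorem 3.** *Let $2\le p\le\infty$, $\gamma\ge1$ and $1\le r\le d$, and put*
$$s^*=\min\Big\{\frac12+\frac1p,\ \gamma\Big(\frac r{2d}+\frac1p\Big)\Big\}.$$

*(a) Every mean rule of cost $m$ with $r(m)=r$ has $s_p\le s^*$, on every design sequence of grading at most $\gamma$.*

*(b) The rule $\mu^{(r)}$ has $s_p=s^*$ on the $\gamma$-graded sparse grid.*

*(c) Some rule of cost $2^r-1$ has $s_\infty\ge1/(2\lceil d/r\rceil)$ on the usual sparse grid.*

We need two more lemmas. The first says that a function which is interpolated well must be small near the corner.

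**Lemma 4.** *Let the designs have grading at most $\gamma$, and let $1\le p\le\infty$ and $s>0$. Suppose $\|g\|_{L^p}\le M$ and $\|g-\mathcal I_kg\|_{L^p}\le Mn_k^{-s}$ for all $k\ge k_0$. Then for every $\beta<\min\{1,s/\gamma-1/p\}$ and all $t=2^{-\ell}$, $\ell\in\mathbb N$,*
$$\|g(t\,\cdot)\|_{L^p([1,2]^d)}\le CMt^{d\beta},$$
*with $C$ independent of $g$, $M$ and $t$.*

For the second, let $U_{j,\ell}$ be interpolation on $T_{j,\ell}$ with kernel $k_j$. Put $U_{j,0}=0$ and $\Delta_\alpha=\bigotimes_j(U_{j,\alpha_j}-U_{j,\alpha_j-1})$.

**Lemma 5.** *On the $\gamma$-graded sparse grid the following hold.*

*(i) Each $U_{j,\ell}$ is a contraction in the uniform norm. If $u$ is continuous and vanishes on $E_j$, then on each grid cell $J$,*
$$|u-U_{j,\ell}u|\le\operatorname{osc}_Ju+C4^{-\ell}\|u\|_\infty.$$

*(ii) If $g$ is continuous and vanishes on $\Gamma$, then $\|g-\mathcal I_kg\|_{L^p}\le\sum_{|\alpha|\ge k+d}\|\Delta_\alpha g\|_{L^p}$.*

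*(iii) If $g\in\mathcal W_\beta$ and $2\le p\le\infty$, then $\|\Delta_\alpha g\|_{L^p}\le C2^{-s|\alpha|}N_\beta(g)$ with $s=\min\{1/2+1/p,\ \gamma(\beta+1/p)\}$.*

*Proof of Theorem 3.* (a) The first coordinates of the design miss an open interval of length $h=1/(n_k+1)$. Let $f$ be the unit hat function of $x_1$ on this interval, multiplied by $\prod_{j\ge2}x_j(1-x_j)$. It vanishes on $\Gamma\cup X_k$, so $\hat f_k=0$. Since $\|f\|\asymp h^{-1/2}$ and $\|f\|_{L^p}\asymp h^{1/p}$, we get $s_p\le1/2+1/p$.

Now suppose $\mathcal E_k=O(n_k^{-s})$ with $s>0$. For a fixed large $k$, both $g_f-\mathcal I_kg_f$ and $\mathcal I_kg_f$ have $L^p$ norm at most $C\|f\|$. The latter holds because $\mathcal I_kg_f$ depends linearly on finitely many values of $f$. So Lemma 4 applies to $g_f$ with $M=C\|f\|$.

Let $t=2^{-\ell}\le1/4$, and divide $[0,t]$ into $m+1$ equal intervals. For the $i$th interval, let $\psi_i$ be the ramp that equals one to its left, equals zero to its right, and is linear on it. Let $\mathcal F_t$ be the family of products
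$$\prod_{j\in S}\psi_{i_j}(\delta_j),\qquad|S|\le r.$$
Its size does not depend on $t$, and its members have norm at most $Ct^{-r/2}$.

Fix $x\in[t,2t]^d$. For each $j$, one of the $m+1$ open intervals contains none of the $m$ values of $\delta_j$ at $b_1(x),\dots,b_m(x)$. Let $z_j$ be the corresponding ramp in $\delta_j$. The map $z=(z_1,\dots,z_d)$ sends $x$ to the origin and each $b_i(x)$ to a nonzero vertex of $\{0,1\}^d$.

Apply Lemma 2 to these vertices, and put $F=q\circ z$. Then $F(x)=1$ and $\mu_F(x)=0$, so $g_F(x)=1$. Expanding $q$ gives
$$\sum_{f\in\mathcal F_t}|g_f(x)|\ge1\qquad\text{for all }x\in[t,2t]^d.\tag{8}$$
Take norms in (8) and use Lemma 4. We obtain $1\le Ct^{d\beta-r/2}$ for all small dyadic $t$, and hence $\beta\le r/(2d)$. This holds for every $\beta<\min\{1,s/\gamma-1/p\}$. Since $r/(2d)<1$, it follows that $s/\gamma-1/p\le r/(2d)$.

(b) Proposition 1 and Lemma 5(ii)–(iii) give $\mathcal E_k\le Ck^{d-1}2^{-sk}$, with $s$ as in Lemma 5(iii). Letting $\beta\uparrow r/(2d)$ proves $s_p\ge s^*$.

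For the reverse inequality, note that every point read by $\mu^{(r)}$ arises from $x$ by moving at most $r$ coordinates to known endpoints. The vertices in the proof of (8) then have at most $r$ ones. In place of Lemma 2 we may use
$$q(z)=\sum_{|S|\le r}(-1)^{|S|}\prod_{j\in S}z_j,\tag{9}$$
which isolates the origin on all such vertices. The rest of (a) is unchanged.

(c) Partition $[d]$ into $r$ nonempty blocks of size at most $L=\lceil d/r\rceil$, and use (6). Consider a function $f$ of the variables in one block $B$. The reproducing property gives $|f(x)-f(y)|\le C\|f\|\,|x-y|^{1/2}$. The radial map in $R_B$ is Lipschitz on $\{\rho_B\ge1/2\}$. Hence $(I-R_B)f$ has Hölder-1/2 norm at most $C\|f\|$, and it vanishes on the known faces.

Apply the error bound of Lemma 5(i) in the variable with the largest $\alpha_j$, and the contraction property in the others. This shows that the functional $f\mapsto\Delta_{\alpha_B}(I-R_B)f(x_B)$ has norm at most
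$$C2^{-\max_{j\in B}\alpha_j/2}\le C2^{-|\alpha_B|/(2L)}.$$
Norms of functionals multiply under Hilbert tensor products. Therefore $\|\Delta_\alpha g_f\|_\infty\le C2^{-|\alpha|/(2L)}\|f\|$ on $\mathcal H$, and Lemma 5(ii) finishes the proof. ∎

Solving for the cost answers the question of the Introduction.

**Corollary 1.** *Let $0<s\le1/2$ and $r=\lceil2sd/\gamma\rceil$. The least cost $m^*$ of a mean rule with $s_\infty\ge s$ on the $\gamma$-graded sparse grid satisfies*
$$2^r-1\le m^*\le(d+1)(2^r-1).$$
*If $\gamma=1$ and $r$ divides $d$, then $m^*=2^r-1$.*

Thus the optimal uniform exponent $1/2$ costs exactly $2^d-1$ boundary values on the usual sparse grid. With grading $\gamma=d$, the rule $\mu^{(1)}$ attains it with $d$ values.

*Remark 1.* Tuning the mean to the design does not remove the exponential cost. Let a rule of cost $m$ vary with $k$, with $\sum_i|a_i(x)|$ uniformly bounded. Take $p=\infty$, $r=r(m)$ and $\gamma<\gamma'<\gamma''$. Splitting the sum (13) in Appendix A.3 at $|\alpha|=\gamma'k$, and using (8), gives for large $k$
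$$t^{r/2}\le C\big(t^dk^d2^{\gamma'k}+\mathcal E_k\big).$$
Choose $t^{d-r/2}\asymp2^{-\gamma''k}$, so that the first term on the right is negligible. Letting $\gamma''\downarrow\gamma$ gives $s_\infty\le\gamma r/(2d-r)\le\gamma r/d$.

### 5.2 Rates for projection means

The test functions above become steep as $t\to0$. For means built from projections, a fixed polynomial already exhibits slow convergence. Say that a rule has *projection order $r$* if each point it reads at $x\notin\Gamma$ arises by moving at most $r$ coordinates of $x$ to known endpoints.

**Theorem 4.** *Let a rule have projection order $r<d$, with any weights and any cost. Let the designs have grading at most $\gamma$, and let $1\le p\le\infty$. Then $s_p\le\gamma(r/(2d)+1/p)$. Moreover, for at least one of the polynomials*
$$f_S(x)=\prod_{j\in S}x_j(1-x_j),\qquad|S|\le r,$$
*the $L^p$ prediction error has exponent at most $\gamma(r/d+1/p)$.*

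*Proof.* The first claim follows from (8) and (9) as in Theorem 3(b). That argument did not use $p\ge2$.

For the second, fix $x\in[t,2t]^d$ with $t\le1/4$, and substitute
$$z_j(y)=1-\frac{y_j(1-y_j)}{x_j(1-x_j)}$$
into (9). The resulting polynomial equals one at $x$ and vanishes at every point read. It is a combination of the $f_S$ with coefficients $O(t^{-r})$. Hence
$$\sum_{|S|\le r}|g_{f_S}(x)|\ge ct^r.$$
If every $f_S$ had exponent above $\gamma(r/d+1/p)$, Lemma 4 would apply to all their residuals with some $\beta>r/d$. This contradicts the last display as $t\to0$. ∎

The BdryGP mean has projection order one. For $d\ge2$, its uniform exponent on the usual sparse grid is therefore at most $1/(2d)$. Even for one of the functions $1$ and $x_j(1-x_j)$, $j\in[d]$, the exponent is at most $1/d$. No choice of radial kernel in the mean avoids this.

### 5.3 Comparison with earlier work

Table 1 lists the uniform exponents. Its first row is the classical sparse grid rate; see Dũng, Temlyakov and Ullrich (2018). The second follows from Lemma 5 and Theorem 3(a), because the residual of the conditional mean is the orthogonal projection onto $\mathcal H_0$. The remaining rows come from Theorems 3 and 4.

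*Table 1. Worst-case uniform exponents over $\mathcal H$, for $d\ge2$.*

| Mean | Boundary values per input | Design | Exponent |
|---|---|---|---|
| Zero, with unconstrained kernel $K$ | $0$ | Sparse grid with boundary nodes | $1/2$ |
| Conditional mean | $2^d-1$ to $3^d-1$ | Sparse grid | $1/2$ |
| BdryGP | $\le2d$ | Grading at most 1 | $\le1/(2d)$ |
| Any mean rule | $m$ | Grading at most 1 | $\le r(m)/(2d)$ |
| $\mu^{(r)}$ | $\le(d+1)(2^r-1)$ | Sparse grid | $r/(2d)$ |
| $\mu^{(1)}$ | $\le d$ | Sparse grid with $\gamma=d$ | $1/2$ |

On usual designs, imposing the boundary through a mean of cost below $2^d-1$ thus gives a worse uniform exponent than ignoring the boundary. The effect is weaker in $L^1$, the norm used in the experiments of Ding, Mak and Wu (2019). There Theorem 4 caps the exponent for the polynomial at $1+1/d$, which is compatible with the decay they report.

Our benchmark $1/2$ differs from the uniform exponent $1$ stated in Theorem 5 of that paper. The latter cannot hold for all of $\mathcal H_0$. For $d=1$ and $f(x)=x^{3/4}(1-x)$, the error at the midpoint of the first cell, of length $h$, is asymptotic to $(2^{-3/4}-2^{-1})h^{3/4}$.

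Several ingredients have precedents. Our cost is the *depth* of an extension operator in the sense of Fefferman (2005). Vertex singularities of distance-based constructions are noted by Sukumar and Srivastava (2022). Refining sparse tensor approximations toward singularities is also established (Nitsche, 2005). We know of no earlier lower bound on the number of boundary evaluations of a mean, or of its trade-off with design grading and convergence rate.

## 6. Conclusion

For the product Matérn-1/2 model, $m$ boundary values account for only $\lfloor\log_2(m+1)\rfloor$ faces at a time. On a $\gamma$-graded sparse grid, the optimal uniform exponent therefore costs about $2^{d/\gamma}$ boundary values per input. One can pay for the exact mean, or keep a cheap mean and move design points toward the boundary.

Some questions remain open. We do not know whether the factor $d+1$ in Corollary 1 can always be removed. For infinitely smooth $f$, our lower bound covers projection rules only. The constants in Section 5 depend on $d$, so the best grading at a given sample size is not determined here.

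## Appendix

### A.1 Proof of Lemma 1

Fix $b_1,\dots,b_m\in\Gamma$. It suffices to find $f$ with $f(x)=1$, all $f(b_i)=0$, and $\|f\|^2\le\max_{|A|\le m+1}P(A)$.

Let $J_j(y)$ be the open interval between $0$ and $\operatorname{sgn}(y-x_j)(e^{2\omega|y-x_j|}-1)$. Considering points on the same side and on opposite sides of $x_j$ gives
$$e^{-\omega|y-y'|}=e^{-\omega|y-x_j|}e^{-\omega|y'-x_j|}\big(1+|J_j(y)\cap J_j(y')|\big).$$
Put $J_S(y)=\prod_{j\in S}J_j(y_j)$. Multiplying these identities shows that $y\mapsto K(x,y)(\mathbf 1_{J_S(y)})_S$ is a feature map for $K$ into $\bigoplus_SL^2(\mathbb R^S)$. Therefore
$$f(y)=K(x,y)\sum_S\int_{J_S(y)}\varphi_S\quad\text{satisfies}\quad\|f\|^2\le\sum_S\|\varphi_S\|_{L^2}^2.\tag{10}$$

For $\zeta\in E_j$, choose independent variables $Y_{j,\zeta}$, uniform on $J_j(\zeta)$. Put
$$z_j(y)=\sum_{\zeta\in E_j}\mathbf 1\{Y_{j,\zeta}\in J_j(y_j)\}\in\{0,1\}.$$
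Then $z(x)=0$ and $z(b_i)\ne0$. Let $q$, with random coefficients $c_S$, attain $P(A)$ for $A=\{0,z(b_1),\dots,z(b_m)\}$. The function
$$f(y)=K(x,y)\,\mathbb E\,q(z(y))$$
has the required values.

For $\zeta\in\prod_{j\in S}E_j$, write $Y_\zeta=(Y_{j,\zeta_j})_{j\in S}$. Then $f$ has the form (10) with
$$\varphi_S(u)=\sum_\zeta\frac{\mathbf 1_{J_S(\zeta)}(u)}{|J_S(\zeta)|}\,\mathbb E[c_S\mid Y_\zeta=u].$$
The boxes $J_S(\zeta)$ lie in different orthants. Jensen's inequality gives
$$\|\varphi_S\|_{L^2}^2\le\mathbb E[c_S^2]\sum_\zeta|J_S(\zeta)|^{-1}=\mathbb E[c_S^2]\prod_{j\in S}w_j.$$
Summing over $S$ yields $\|f\|^2\le\mathbb E\,P(A)$. ∎

### A.2 Proofs of Lemmas 2 and 3

Both proofs use induction on $d$. If $0\notin A$, take $q=0$. If $d=0$ and $0\in A$, take $q=1$. Otherwise let $A_0,A_1\subseteq\{0,1\}^{d-1}$ be the slices of $A$ at $z_d=0$ and $z_d=1$. Let $q_0,q_1,q_*$ isolate the origin on $A_0$, $A_1$ and $A_0\cup A_1$. For every $\lambda\in[0,1]$, the polynomial
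$$q=G-z_dH,\qquad G=(1-\lambda)q_*+\lambda q_0,\qquad H=(1-\lambda)q_1+\lambda q_0$$
isolates the origin on $A$.

*Lemma 2.* Choose $q_0,q_1,q_*$ by the induction hypothesis. If $|A_0|\le|A|/2$, take $\lambda=1$, so that $q=(1-z_d)q_0$. Otherwise $|A_1|<|A|/2$, and $\lambda=0$ gives $q=q_*-z_dq_1$. In both cases the degree and coefficient bounds follow. ∎

*Lemma 3.* We use the known elementary inequality
$$(1+y)^\kappa\ge1+y^\kappa+(2^\kappa-2)y^{\kappa/2},\qquad0\le y\le1,\quad\kappa\ge2.\tag{11}$$
To verify it, put $\epsilon=\kappa-2$. For $y>0$ we have $y^2(1-y^\epsilon)\le\epsilon y^2\log(1/y)\le\epsilon y(1-y)$. Hence
$$1-y^\kappa\le(1-y^2)\Big(1+\frac{\epsilon y}{1+y}\Big)\le(1-y^2)(1+y)^\epsilon.$$
This says that $y^{-\kappa/2}[(1+y)^\kappa-1-y^\kappa]$ has nonpositive derivative. Its value at $y=1$ gives (11).

Choose $q_0,q_1,q_*$ of least norm. Measure squared norms in units of $|A|^\kappa\prod_{j<d}\max\{1,2^{1-\kappa}(1+w_j)\}$. By induction,
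$$\|q_*\|_w^2\le1,\qquad\|q_0\|_w^2\le a:=(|A_0|/|A|)^\kappa,\qquad\|q_1\|_w^2\le b:=(|A_1|/|A|)^\kappa.$$
The difference $q_*-q_0$ vanishes on $A_0$, so it is orthogonal to $q_0$. Thus
$$\|G\|_w^2\le1-\lambda(2-\lambda)(1-a).$$
We claim that some $\lambda$ gives
$$\|G\|_w^2+(2^{\kappa-1}-1)\|H\|_w^2\le1,\qquad\|H\|_w^2\le2^{1-\kappa}.\tag{12}$$
If $a\le b$, take $\lambda=1$ and use $a\le2^{-\kappa}$. Otherwise take $\lambda=\sqrt{b/a}$. The triangle inequality gives
$$\|H\|_w^2\le(2-\lambda)^2b\le2\lambda(2-\lambda)\sqrt{ab}.$$
Since $\sqrt{ab}\le2^{-\kappa}$, the second part of (12) follows. Inequality (11) with $y=|A_1|/|A_0|$ gives $(2^\kappa-2)\sqrt{ab}\le1-a$, which proves the first part.

By (12), $\|q\|_w^2=\|G\|_w^2+w_d\|H\|_w^2\le\max\{1,2^{1-\kappa}(1+w_d)\}$. This completes the induction. ∎

### A.3 Proof of Lemma 4

For $u\in[1,2]^d$ and $\alpha\in\mathbb N^d$, put
$$G_\alpha g(u)=\frac{g(2^{-\alpha_1}u_1,\dots,2^{-\alpha_d}u_d)}{\prod_j\sinh(\omega2^{-\alpha_j}u_j)}.$$
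Set $G_\alpha=0$ if some $\alpha_j=0$, and let $D_\alpha=\sum_{e\in\{0,1\}^d}(-1)^{|e|}G_{\alpha-e}$. A change of variables gives
$$\|D_\alpha g\|_{L^p([1,2]^d)}\le C2^{(1+1/p)|\alpha|}\|g\|_{L^p}.$$
Telescoping gives, for $t=2^{-\ell}$,
$$\|g(t\,\cdot)\|_{L^p([1,2]^d)}\le Ct^d\sum_{\alpha\in\{1,\dots,\ell\}^d}\|D_\alpha g\|_{L^p([1,2]^d)}.\tag{13}$$

Suppose $y_1\cdots y_d\ge2^{2d-|\alpha|}$. Then $y_j\ge2^{2-\alpha_j}$ for some $j$, which forces $\alpha_j\ge2$. Both values of the $j$th coordinate used by $D_\alpha$ lie in $[0,y_j]$. On that interval $k_j(\cdot,y_j)$ is a multiple of $\sinh(\omega\,\cdot)$. Hence $D_\alpha k^{\rm BM}(\cdot,y)=0$.

It follows that for any $\gamma'>\gamma$ and all large $k$,
$$D_\alpha\mathcal I_k=0\qquad\text{whenever }|\alpha|\ge\gamma'k.$$
Choose $\gamma'>\gamma$ with $\beta+1/p<s/\gamma'$, and take $k=\lfloor|\alpha|/\gamma'\rfloor$. For large $|\alpha|$,
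$$\|D_\alpha g\|_{L^p}=\|D_\alpha(g-\mathcal I_kg)\|_{L^p}\le CM2^{(1+1/p)|\alpha|}n_k^{-s}\le CM2^{(1-\beta)|\alpha|}.$$
For the finitely many other $\alpha$, the same bound follows from $\|g\|_{L^p}\le M$. Since $\beta<1$, the sum in (13) is at most $CMt^{-d(1-\beta)}$. ∎

### A.4 Proof of Lemma 5

(i) The interpolant solves $U''=\omega^2U$ between nodes and vanishes on $E_j$. On a cell $[a,b]$ it therefore equals
$$\frac{\sinh(\omega(b-y))\,u(a)+\sinh(\omega(y-a))\,u(b)}{\sinh(\omega(b-a))},$$
with values at known endpoints replaced by zero. The two weights are nonnegative, and their sum lies in $[1-C(b-a)^2,1]$. Since $b-a\le C2^{-\ell}$, both claims follow.

(ii) We have Smolyak's formula $\mathcal I_k=\sum_{|\alpha|\le k+d-1}\Delta_\alpha$; see Plumlee (2014). Indeed, the right side maps into the span of the kernel translates at $X_k$. At a point of a component grid $\prod_jT_{j,\alpha_j}$, nestedness leaves only the terms $\alpha'\le\alpha$, and these telescope to evaluation at that point. By (i), the full grid interpolants $\sum_{\alpha\in\{1,\dots,\ell\}^d}\Delta_\alpha g$ converge uniformly to $g$. Subtracting proves (ii).

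(iii) First let $d=1$. On the $i$th cell $J$ from the nearest known endpoint,
$$|J|\le Ci^{-1}(i2^{-\ell})^\gamma,\qquad\int_J\delta^{2\beta-1}\le Ci^{-1}(i2^{-\ell})^{2\beta\gamma}.$$
By the Cauchy–Schwarz inequality,
$$|J|^{1/p}\operatorname{osc}_Jg\le Ci^{-1/2-1/p}(i2^{-\ell})^{\gamma(\beta+1/p)}\Big(\int_J\delta^{1-2\beta}|g'|^2\Big)^{1/2}.$$
The factor before the integral is at most $C2^{-s\ell}$, because $1\le i\le2^\ell$. Also $\|g\|_\infty\le CN_\beta(g)$ and $s\le1$. Using (i) and summing over cells, with $p\ge2$, gives
$$\|\Delta_\ell g\|_{L^p}\le C2^{-s\ell}N_\beta(g).$$

For general $d$, define
$$L_j\varphi(y)=\int_0^y\varphi-\mathbf 1\{1\in E_j\}\,y\int_0^1\varphi.$$
By the one-dimensional bound, $(U_{j,\ell}-U_{j,\ell-1})L_j$ maps $L^2(\delta_j^{1-2\beta}dy)$ to $L^p$ with norm at most $C2^{-s\ell}$.

If $g\in\mathcal W_\beta$, then $\partial_{[d]}g$ is integrable, and the boundary conditions give $g=(\bigotimes_jL_j)\partial_{[d]}g$. Apply the one-dimensional bounds one variable at a time. Minkowski's integral inequality permits each exchange of the $L^p$ and weighted $L^2$ norms, since $p\ge2$. This proves (iii). ∎
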